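# Discovering All Maximal Interesting Sets with Few Queries and Few Passes

Claude

*Autonomous unpublished manuscript*

Many data mining tasks ask for the maximal members of a downward closed family of "interesting" attribute sets. When the data can be reached only by asking whether a set is interesting, an algorithm is judged by its number of queries, its number of passes (batches of queries), and its running time.

The two classical algorithms are each weak in one respect. The level-wise algorithm makes few passes but can ask exponentially many queries. Dualize and Advance asks polynomially many queries, but finds the maximal sets one after another.

We give a randomized algorithm with neither weakness. Let $n$ be the number of attributes, $m$ the number of maximal interesting and minimal uninteresting sets, and $k$ the size of the largest interesting set. With probability at least $9/10$, the algorithm asks $m\log^{O(1)}(nm)$ queries, makes $(k+1)\log^{O(1)}(nm)$ passes, and runs in time $(nm)^{O(\log(nm))}$. Its output is never wrong.

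Up to powers of $\log(nm)$, the number of queries is optimal on every instance, and the number of passes is optimal in the worst case among algorithms asking polynomially many queries.

Categories and Subject Descriptors: H.2.8 [**Database Management**]: Database Applications—*data mining*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Maximal frequent sets, borders, membership queries, adaptivity, isoperimetric inequalities

## 1. INTRODUCTION

Frequent sets, keys, and several other kinds of patterns in a database can be described in one way. There is a set of $n$ attributes, some attribute sets are interesting, and every subset of an interesting set is interesting. The maximal interesting sets and the minimal uninteresting sets together form the *border*. An algorithm that learns about the data only by testing sets must test all $m$ border sets [Mannila and Toivonen 1997].

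Gunopulos et al. [2003] analyzed two algorithms in this model. The level-wise algorithm [Agrawal and Srikant 1994] needs about $k+1$ passes, where $k$ is the size of the largest interesting set, but it asks at least $2^k$ queries. Dualize and Advance asks $O(nm)$ queries and runs in quasi-polynomial time, but it makes a separate sequence of passes for each maximal set. Their concluding discussion singles out the number of passes as an issue for further work.

It is natural to expect a trade-off. An algorithm that finds many border sets at once cannot use one discovery to guide the next, and risks finding the same set many times. We show that, up to polylogarithmic factors, there is no trade-off. Throughout, $n\ge2$, logarithms are to base 2, and $L=\log(nm)$.

**THEOREM 1.** *There is a randomized algorithm that, given only the attributes and access to Is-interesting queries, computes the border. Its output is always correct. With probability at least $9/10$, it stops after*

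$$O(mL^4)\ \text{queries},\qquad O\big((k+L)L^8\big)\ \text{passes},\qquad\text{and time } (nm)^{O(L)}.$$

For example, suppose that the interesting sets are those of size at most $n-c$, for a constant $c\geq 2$. The level-wise algorithm asks almost $2^n$ queries. Dualize and Advance makes $\Theta(n^c)$ successive iterations and has a bound of $O(n^{c+1})$ queries. Theorem 1 gives $n^c\log^{O(1)}n$ queries in $n\log^{O(1)}n$ passes.

The method is to draw random sets from the region whose status is still unknown, and to move from all of them to the border in parallel. Two difficulties arise. First, reaching the border might cost $n$ queries per set. We prove an isoperimetric inequality showing that, from a uniformly random unknown set, it costs only $O(L^2)$ on average. Second, sampling the unknown region is hard in general. We show that a few cheap queries either remove a constant fraction of the region or allow us to sample from at least half of it.

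Section 2 gives the model and the lower bounds. Section 3 proves two inequalities, and Section 4 describes the subroutines that ask queries. Section 5 presents the algorithm and proves Theorem 1. Sections 6, 7, and 8 cover applications, related work, and open problems.

## 2. BORDERS, QUERIES, AND PASSES

Let $R$ be a set of $n$ attributes. A *theory* $Th$ is a downward closed family of subsets of $R$, whose members are called *interesting*. This covers all problems that are representable as sets in the sense of Gunopulos et al. [2003].

Let $Bd^+$ be the family of maximal interesting sets and $Bd^-$ the family of minimal uninteresting sets. Then $m=|Bd^+|+|Bd^-|$. We take $k=0$ if $Th$ is empty, so that always $|Th|\le m2^k$. We write $Z+x$ for $Z\cup\{x\}$ and $Z-x$ for $Z\setminus\{x\}$.

A *query* asks whether one set is interesting, and takes unit time. A *pass* is a batch of queries, all chosen before any of them is answered.

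### 2.1 The Unknown Region

A set $A\in Bd^+$ *covers* its subsets, and a set $B\in Bd^-$ *covers* its supersets. For $\mathcal A\subseteq Bd^+$ and $\mathcal B\subseteq Bd^-$, the *unknown region* $\mathcal U(\mathcal A,\mathcal B)$ consists of the sets covered by no member of $\mathcal A\cup\mathcal B$.

This region is *convex*: if $X\subseteq Y\subseteq Z$ and it contains $X$ and $Z$, then it contains $Y$. It also contains every border set outside $\mathcal A\cup\mathcal B$. It is therefore empty exactly when the whole border has been found.

Emptiness is equivalent to the duality of two monotone DNF formulas, whose terms are the members of $\mathcal B$ and the complements of the members of $\mathcal A$. Duality of formulas with at most $m$ terms in total can be tested in time $n^{O(1)}m^{O(\log m)}$ [Fredman and Khachiyan 1996].

Complementing all sets and exchanging "interesting" with "uninteresting" gives another theory, with the two borders exchanged. The *mirror image* of a procedure or statement is the result of this exchange.

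### 2.2 Lower Bounds

Changing the status of a single border set yields another theory. An algorithm that never errs must therefore ask at least $m$ queries on every instance [Mannila and Toivonen 1997].

For passes, we include the standard argument for read-once formulas; see Bshouty and Cleve [1992].

**PROPOSITION 2.** *Let $3\le s\le n/2$, and consider a randomized algorithm asking at most $q$ queries per pass. There is a theory with $m\le n$ and $k\le2s$ on which it finishes correctly within $(s-2)/\lceil\log(4sq)\rceil$ passes with probability at most $1/2$.*

PROOF. Take $s$ disjoint pairs of attributes, and name the members of pair $i$ as $a_i,b_i$ in random order. Let $Bd^-$ consist of the sets $\{b_1,\dots,b_{i-1},a_i\}$ and the singletons outside the pairs. There are $s$ maximal interesting sets, so $m=n$.

If a query meets pair $i$ in anything other than $\{b_i\}$, its answer depends only on the first $i$ random choices. Let $u=\lceil\log(4sq)\rceil$, fix the algorithm's coins, and consider $r$ passes, where $ru\le s-2$. Modify the oracle so that in pass $p$ it answers "interesting" whenever the query meets each pair $i\le pu$ in exactly $\{b_i\}$.

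The queries of pass $p$ now depend only on the first $(p-1)u$ choices. Hence the modification is used with probability at most $rq2^{-u}\le1/4$. The output of the modified run does not depend on the last two choices, so it is correct with probability at most $1/4$. Averaging over the theories completes the proof. □

For time, note that listing the minimal transversals of a hypergraph is the special case in which the nontransversals are interesting. Under the Exponential Time Hypothesis, time polynomial in $n+m$ is thus impossible for deterministic algorithms [Kobayashi et al. 2026].

## 3. TWO INEQUALITIES FOR SET FAMILIES

For $0<\lambda\le1$, the *weight* of a family $\mathcal G$ is $w_\lambda(\mathcal G)=\sum_{Z\in\mathcal G}\lambda^{|Z|}$. The *$\lambda$-distribution* on $\mathcal G$ gives $Z$ probability $\lambda^{|Z|}/w_\lambda(\mathcal G)$.

Fix a convex family $\mathcal U$. For $V\subseteq Z$, put

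$$c(Z,V)=|\{x\in V: Z-x\in\mathcal U\}|.$$

This quantity will govern the cost of descending from $Z$ to a border set $V$. It can be as large as $n$. The next theorem shows that its average is small, even when $V$ is chosen after $Z$.

**THEOREM 3.** *Let $\mathcal U$ be convex and nonempty, with $\lambda$-distribution $\mu$. Let $\mathcal F\subseteq\mathcal U$ have at most $N$ members, where $N\ge1$. Define*

$$\sigma_{\mathcal F}(Z)=\max\{c(Z,V):V\in\mathcal F,\ V\subseteq Z\},$$

*where the maximum of the empty set is 0. Then $\mathbf E_\mu\,\sigma_{\mathcal F}\le52\log(2nN)$.*

PROOF. We may assume that $\mathcal F$ is nonempty. For $V,W\in\mathcal F$, let

$$X_{V,W}(Z)=\mathbf 1[V\subseteq Z]\prod_{x\in W\setminus V}g_x(Z),$$

where $g_x(Z)=3/2$ if $x\in Z$ and $g_x(Z)=1/2$ otherwise.

Suppose that $V\subseteq Z$ and $x\notin V$. By convexity, $Z-x\in\mathcal U$. Given the rest of $Z$, the probability of $x\in Z$ is therefore at most $1/2$, and the conditional expectation of $g_x$ is at most 1. Removing the factors one at a time gives $\mathbf E X_{V,W}\le1$.

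Call $Z$ *typical* if $\sum_{V,W}X_{V,W}(Z)\le nN^2$. By Markov's inequality, $Z$ is atypical with probability at most $1/n$. Atypical sets thus contribute at most 1 to $\mathbf E\,\sigma_{\mathcal F}$.

For each $Z$, let $\pi_Z$ be the distribution on $\mathcal F$ proportional to

$$\omega_Z(W)=(3/2)^{|W\cap Z|}\,4^{-|W\setminus Z|}.$$

If $V\in\mathcal F$ and $V\subseteq Z$, then

$$\pi_Z(W)\le\frac{\omega_Z(W)}{\omega_Z(V)}=(2/3)^{|V\setminus W|}\,2^{-|W\setminus Z|}\,X_{V,W}(Z).$$

Put $r=2\log(2nN^2)$, so that $(2/3)^r nN^2\le1/2$. For typical $Z$, it follows that $\pi_Z$ gives probability at least $1/2$ to the sets $W$ satisfying

$$|V\setminus W|\le r\quad\text{and}\quad|W\setminus Z|\le r.\tag{1}$$

Let $J$ be the sum of $\mu(Z)\pi_Z(W)$ over all triples $(Z,W,x)$ with

$$Z\in\mathcal U,\quad W\in\mathcal F,\quad |W\setminus Z|\le r,\quad x\in W\cap Z,\quad Z-x\in\mathcal U.$$

We estimate $J$ in two ways. For typical $Z$ with $\sigma_{\mathcal F}(Z)>r$, choose $V$ attaining $\sigma_{\mathcal F}(Z)$. Each $W$ satisfying (1) occurs with at least $\sigma_{\mathcal F}(Z)-r$ attributes $x$. Hence

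$$J\ge(\mathbf E\,\sigma_{\mathcal F}-1-r)/2.$$

On the other hand, take any triple and put $Y=Z-x$. Then $\mu(Z)\le\mu(Y)$. Passing from $Z$ to $Y$ divides $\omega(W)$ by 6 and increases no value of $\omega$, so $\pi_Z(W)\le6\pi_Y(W)$. Given $Y$ and $W$, the triple is determined by $x\in W\setminus Y$, and $|W\setminus Y|\le r+1$. Hence $J\le6(r+1)$.

Together, these give $\mathbf E\,\sigma_{\mathcal F}\le13(r+1)\le52\log(2nN)$. □

When $\lambda=1$, the mirror image of Theorem 3 holds as well. It concerns sets $V\supseteq Z$ and counts the attributes $x\notin V$ with $Z+x\in\mathcal U$.

The second inequality is classical. It is a weighted form of the edge-isoperimetric inequality [Harper 1964], and part (b) is in the spirit of Bollobás and Thomason [1987]. Two sets are *neighbors* if they differ in one attribute. Let $\deg_{\mathcal G}(Z)$ be the number of neighbors of $Z$ in $\mathcal G$.

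**LEMMA 4.** *Let $\mathcal G$ be nonempty, and let $Z$ have its $\lambda$-distribution.*

(a) *If $\lambda=1$ or $\mathcal G$ is downward closed, then $\log(1+\lambda)\,\mathbf E\deg_{\mathcal G}(Z)\le\log w_\lambda(\mathcal G)$.*

(b) *If $\mathcal G$ is downward closed and $\lambda\le1/2$, then $w_{2\lambda}(\mathcal G)\le w_\lambda(\mathcal G)^2$.*

PROOF. Let $\theta=\lambda/(1+\lambda)$, and let $h$ be the binary entropy function. The entropy of $Z$ is at least the sum of the entropies of its coordinates, each conditioned on all the others. This sum equals $h(\theta)\mathbf E\deg_{\mathcal G}(Z)$. Also,

$$\log w_\lambda(\mathcal G)=\operatorname{Ent}(Z)+\mathbf E|Z|\log\lambda .$$

This proves (a) for $\lambda=1$. If $\mathcal G$ is downward closed, then $\mathbf E|Z|=\theta\,\mathbf E\deg_{\mathcal G}(Z)$, and (a) follows from $h(\theta)+\theta\log\lambda=\log(1+\lambda)$.

For (b), let $g(\lambda)=\ln w_\lambda(\mathcal G)\ge0$. By (a),

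$$g'(\lambda)=\frac{\mathbf E\deg_{\mathcal G}(Z)}{1+\lambda}\le\frac{g(\lambda)}{(1+\lambda)\ln(1+\lambda)}\le\frac{g(\lambda)}{\lambda}.$$

Thus $g(\lambda)/\lambda$ is nonincreasing. □

## 4. ADVANCING FROM MANY SETS AT ONCE

Fix an unknown region $\mathcal U$. The first subroutine moves from one set to the border, asking nothing about sets outside $\mathcal U$.

**Algorithm Descend($Z$).** Given an uninteresting $Z\in\mathcal U$, find a minimal uninteresting subset.

1. Set $Y:=Z$ and $F:=\emptyset$.
2. Without queries, form a chain $Y=Y_0\supset\dots\supset Y_t$ in $\mathcal U$. At each step, delete the first attribute outside $F$ whose deletion keeps the set in $\mathcal U$. Stop when there is none.
3. By binary search, find the largest $i$ for which $Y_i$ is uninteresting.
4. If $i=t$, return $Y_t$. Otherwise set $Y:=Y_i$, add the attribute in $Y_i\setminus Y_{i+1}$ to $F$, and go to Step 2.

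Its mirror image is called Ascend.

**LEMMA 5.** *Descend returns a set $B\in Bd^-$ with $B\subseteq Z$, using at most $(c(Z,B)+1)\lceil\log(n+1)\rceil$ queries.*

PROOF. The output $B$ is uninteresting and contains $F$. If $x\in F$, then $B-x$ is a subset of a set found to be interesting. If $x\in B\setminus F$, then $B-x\notin\mathcal U$. Since $B\in\mathcal U$, the set covering $B-x$ must belong to $Bd^+$. Hence $B\in Bd^-$.

When $x$ enters $F$, we have $Y_{i+1}\subseteq Z-x\subseteq Z$, so $Z-x\in\mathcal U$. Thus $|F|\le c(Z,B)$, and there are $|F|+1$ binary searches. □

The second subroutine chooses the batch size so that little work is duplicated. It takes a distribution $\nu$ on sets and a fixed deterministic procedure $e$. Given $Z$, this procedure asks queries and returns either a border set covering $Z$ or the symbol *blank*. A border set is *new* if it has not been found before.

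**Algorithm Cover($\nu,e$).**

1. Set $t:=128$.
2. Draw $t$ sets independently from $\nu$. Run $e$ on all of them in parallel, with one query from each run per pass. Record the border sets found.
3. If at least $t/16$ distinct new sets were found, double $t$ and go to Step 2.

The *residue* is the $\nu$-probability that $e(Z)$ is a border set not yet found.

**LEMMA 6.** *A call of Cover that finds $a$ new sets makes at most $128+64a$ draws, in $O(L)$ batches. With probability at least $1/2$, it ends with residue at most $1/8$.*

PROOF. Suppose that the last batch has size $t>128$. There are fewer than $2t$ draws in total, and the preceding batch found at least $t/32$ new sets. As $a\le m$, this proves the first claim.

Examine the draws of a batch one by one. While the residue exceeds $1/8$, each draw gives a new set with probability at least $1/8$. The residue never increases. So the probability of stopping at size $t$ with residue above $1/8$ is at most

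$$\Pr[\operatorname{Bin}(t,1/8)<t/16]\le \exp(-t/64).$$

The sum over $t=128,256,\dots$ is less than $1/2$. □

## 5. THE SAMPLE AND ADVANCE ALGORITHM

Suppose that we could sample $\mathcal U$ uniformly. Theorem 3, applied to the missing border sets, and Lemma 5 would give an expected cost of $O(L^2)$ queries per draw. By Lemma 6, a call of Cover would be likely to remove a constant fraction of $\mathcal U$.

This plan needs two additions. The region may be the family of independent sets of an arbitrary graph, so we need a way to sample it. Also, its initial size is $2^n$, which would lead to about $n$ calls instead of about $k$. We use weights $\lambda<1$ to shrink it faster at first.

The algorithm maintains the families $\mathcal A$ and $\mathcal B$ of border sets found so far, and an integer $j\ge1$. It works in *phases*, each with a parameter $\lambda$. At the start of a phase, we fix

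$$\mathcal B_0=\mathcal B,\qquad 
\mathcal A_0=\begin{cases}\mathcal A&\text{if }\lambda=1,\\ \emptyset&\text{if }\lambda<1,\end{cases}\qquad 
\mathcal U=\mathcal U(\mathcal A_0,\mathcal B_0).$$

These stay fixed during the phase, and Descend and Ascend refer to this $\mathcal U$. We write $w$ for $w_\lambda$, and $\mu$ for the $\lambda$-distribution on $\mathcal U$. If $\lambda<1$, then $\mathcal U$ is downward closed, and the phase will find only members of $Bd^-$.

### 5.1 Cleaning the Region

A *split* is a pair $(x,B)$ with $x\in B\in\mathcal B_0$. Its two *sides* are $\{x\}$ and $B-x$. No interesting set contains both sides, so a union of many randomly chosen sides is unlikely to be interesting. Cleaning uses such unions for as long as they are available.

A *piece* is a singleton or a side of a split. Let $\mathcal S_i$ be the family of unions of at most $i$ pieces. Then $\mathcal S_0=\{\emptyset\}$ and $|\mathcal S_j|\le(3nm)^j$. Put

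$$K=832\lceil\log(2n|\mathcal S_j|)\rceil .$$

A set $S\in\mathcal S_j$ is *expensive* if $S\in\mathcal U$ and $c(S,S)>K$.

For $S\in\mathcal S_j$, let $\psi_j(S)=1$ if $S$ is not expensive and contains no member of the *current* family $\mathcal B$. Otherwise let $\psi_j(S)=0$. For $i<j$ and $S\in\mathcal S_i$, define

$$\psi_i(S)=\sum_{\text{splits }(x,B)}\sqrt{\psi_{i+1}(S+x)\;\psi_{i+1}\big(S\cup(B-x)\big)}.\tag{2}$$

Every nonzero value lies between 1 and $(nm)^j$.

If $\psi_0(\emptyset)>0$, these values define a random walk of $j$ steps from $S=\emptyset$. At level $i$, the walk chooses a split with probability proportional to its term in (2). It then adds one of the two sides to $S$, chosen by a fair coin. The final set satisfies $\psi_j(S)=1$.

**Algorithm Clean.** While $\psi_0(\emptyset)>0$:

1. Let $\nu$ be the distribution of the final set of the walk. Let $e(S)$ query $S$, return blank if $S$ is interesting, and return Descend($S$) otherwise.
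2. Run Cover($\nu,e$). If any result was blank, raise an *alarm* and stop.
3. Recompute $\psi$.

An uninteresting final set belongs to $\mathcal U$ and is not expensive. By Lemma 5, each draw therefore costs $O(K\log n)$ queries. The final set also contains no member of $\mathcal B$, so every call without an alarm finds a new set.

**LEMMA 7.** *Each draw in Clean is blank with probability at most $m2^{-j}$. The expected number of calls of Cover in one run of Clean is $O(jL)$.*

PROOF. Fix $A\in Bd^+$. At most one side of any split is contained in $A$, so the walk ends inside $A$ with probability at most $2^{-j}$. Summing over $A$ proves the first claim.

Let $\psi'$ denote the values after a call. For $\psi_i(S)>0$, let $\rho_i(S)$ be the probability that the old walk, started from $S$ at level $i$, ends in a set with $\psi'_j=1$. We claim that

$$\psi'_i(S)\le\rho_i(S)\,\psi_i(S).\tag{3}$$

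This holds for $i=j$. For $i<j$, zero terms of (2) remain zero. Consider a positive term, and let $\alpha,\beta$ be the values of $\rho_{i+1}$ at its two sets. By induction, the term is multiplied by at most $\sqrt{\alpha\beta}\le(\alpha+\beta)/2$. Summing over the splits gives (3).

If blanks have probability at least $1/2$, the call raises an alarm with probability at least $1/2$. Otherwise, Lemma 6 shows that with probability at least $1/2$ the call covers outcomes of total probability at least $3/8$. By (3), it then multiplies $\psi_0(\emptyset)$ by at most $5/8$. After $O(jL)$ such calls, this value is below 1 and hence is zero. □

When $\lambda=1$, we also run the mirror image of Clean. It uses $\mathcal A_0$, has its own expensive sets, and finds members of $Bd^+$. It does not change the values $\psi$ above.

### 5.2 Enclosing the Region in Boxes

Assume that cleaning ends without an alarm. Call a set $Z\in\mathcal U$ *excluded* if one of the following holds:

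(i) $Z$ contains an expensive set;

(ii) $\lambda=1$, and $Z$ is contained in an expensive set of the mirror image;

(iii) $Z$ is covered by a border set found during cleaning.

Let $\mathcal G$ be the rest of $\mathcal U$. If $\lambda<1$, then $\mathcal G$ is downward closed.

A *box* is a pair $(P,Q)$ of attribute sets. Its *members* are the sets $Z$ with $P\subseteq Z\subseteq Q$, and its *dimension* is $|Q\setminus P|$. It *encloses* a member $Z\in\mathcal U$ if changing any one attribute of $Q\setminus P$ in $Z$ gives a set in $\mathcal U$. In that case, its dimension is at most $\deg_{\mathcal U}(Z)$.

Let $\mathcal C$ be the list of all boxes $(P,Q)$ formed as follows. The set $Q$ is one of

$$Q(i,S)=\{x\in R:\psi_{i+1}(S+x)>0\},\qquad 0\le i<j,\quad S\in\mathcal S_i .$$

If $\lambda=1$, then $P$ is one of the sets given by the mirror image of this construction. If $\lambda<1$, then $P=\emptyset$. In both cases, the members of a nonempty box have total weight $(1+\lambda)^{|Q\setminus P|}$.

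**LEMMA 8.** *Every $Z\in\mathcal G$ is enclosed by a box in $\mathcal C$.*

PROOF. Choose $i$ as large as possible so that some $S\in\mathcal S_i$ satisfies $S\subseteq Z$ and $\psi_i(S)=0$. Such an $i$ exists because $\psi_0(\emptyset)=0$. Since $Z$ is not excluded, $i<j$.

By maximality, $\psi_{i+1}(S\cup T)>0$ for every piece $T\subseteq Z$. Taking $T$ to be a singleton shows that $Z\subseteq Q(i,S)$.

Now let $x\in Q(i,S)\setminus Z$, and suppose that $Z+x\notin\mathcal U$. Then some $B\in\mathcal B_0$ has $x\in B$ and $B-x\subseteq Z$. The split $(x,B)$ contributes a positive term to $\psi_i(S)$, a contradiction.

For $\lambda=1$, the mirror argument supplies $P\subseteq Z$ with $Z-x\in\mathcal U$ for all $x\in Z\setminus P$. For $\lambda<1$, the choice $P=\emptyset$ works because $\mathcal U$ is downward closed. □

Boxes are useful for sampling only if they are not much heavier than the region. We show next that the light boxes suffice.

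Let $N$ be the sum of the sizes of $\mathcal C$, $\mathcal A$, $\mathcal B$, $\mathcal S_j$, and the mirror image of $\mathcal S_j$ if it is used. Put

$$\Lambda=\lceil\log(2nN)\rceil,\qquad H=627\Lambda .$$

For $0\le d\le n$, let $\mathcal Z_d$ consist of the sets $Z\in\mathcal U$ that have $\deg_{\mathcal U}(Z)\le d$ and are enclosed by a box in $\mathcal C$. These families increase with $d$. Define

$$\delta_d=w(\mathcal Z_d)/(1+\lambda)^d .$$

**LEMMA 9.** *Suppose that the sets found during cleaning cover $\mu$-measure at most $1/8$. Then there is a $d$ with $\mu(\mathcal Z_d)\ge1/2$ and $\delta_d\ge\frac23\,2^{-H}$.*

PROOF. Suppose that $Z\in\mathcal U$ contains an expensive set $S$. Convexity gives $c(Z,S)\ge c(S,S)>K$. By Theorem 3 for $\mathcal S_j\cap\mathcal U$ and Markov's inequality, case (i) has measure at most $1/16$. The same holds for case (ii). Hence $\mu(\mathcal G)\ge3/4$.

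We next count the neighbors of $\mathcal G$ in $\mathcal U\setminus\mathcal G$. Let $\mathcal F$ consist of the expensive sets of case (i) and the members of $Bd^-$ found during cleaning. Then $\mathcal F\subseteq\mathcal U$ and $|\mathcal F|\le N$.

If an excluded set $Y$ contains some $V\in\mathcal F$, each neighbor of $Y$ in $\mathcal G$ has the form $Y-x$ with $x\in V$. There are at most $\sigma_{\mathcal F}(Y)$ such neighbors, each of measure $\mu(Y)/\lambda$. Other excluded sets occur only when $\lambda=1$, and the mirror argument applies to them. Theorem 3 therefore gives

$$\sum_{Z\in\mathcal G}\mu(Z)\big(\deg_{\mathcal U}(Z)-\deg_{\mathcal G}(Z)\big)\le104\Lambda/\lambda .\tag{4}$$

Put $\gamma=\log(1+\lambda)\le3\lambda/2$. Let $Z$ have the $\lambda$-distribution on $\mathcal G$, and consider

$$\Delta=\gamma\deg_{\mathcal U}(Z)-\log w(\mathcal G).$$

By Lemma 4(a) and (4),

$$\mathbf E\Delta\le\tfrac32\cdot\tfrac43\cdot104\Lambda=208\Lambda.$$

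If $\Delta\le-t$, then by Lemma 8 the set $Z$ belongs to a box of weight at most $2^{-t}w(\mathcal G)$. Hence $\Pr[\Delta\le-t]\le N2^{-t}$. Integrating gives $\mathbf E\max(-\Delta,0)\le\log N+2\le\Lambda$. Thus $\mathbf E\max(\Delta,0)\le209\Lambda$, and so $\Pr[\Delta\le H]\ge2/3$.

Take the largest $d\le n$ with $\gamma d\le\log w(\mathcal G)+H$. Then $w(\mathcal Z_d)\ge\frac23w(\mathcal G)$, which gives both claims. □

### 5.3 Sampling from the Boxes

We sample $\mathcal Z_d$ by the method of Karp and Luby [1983].

**Algorithm Trial($d$).**

1. Choose $(P,Q)$ uniformly from $\mathcal C$. Fail if $P\not\subseteq Q$ or $|Q\setminus P|>d$.
2. Continue with probability $(1+\lambda)^{|Q\setminus P|-d}$, and otherwise fail.
3. Form $Z$ from $P$ by adding each attribute of $Q\setminus P$ independently with probability $\lambda/(1+\lambda)$.
4. Return $Z$ if $Z\in\mathcal Z_d$ and $(P,Q)$ is the first box in $\mathcal C$ enclosing it. Otherwise fail.

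A trial asks no queries. It returns each $Z\in\mathcal Z_d$ with probability $\lambda^{|Z|}/(|\mathcal C|(1+\lambda)^d)$. It thus succeeds with probability $\delta_d/|\mathcal C|$, and repeating it until success gives the $\lambda$-distribution $\nu_d$ on $\mathcal Z_d$.

**Algorithm Advance.**

1. For each $d=0,\dots,n$, run $2^{H+1}|\mathcal C|$ trials. Choose the largest $d$ with a success. If there is none, stop.
2. Let $e(Z)$ query $Z$. If $Z$ is uninteresting, it returns Descend($Z$). If $Z$ is interesting, it returns Ascend($Z$) when $\lambda=1$, and blank when $\lambda<1$.
3. Run Cover($\nu_d,e$).

Blanks in Advance do not raise an alarm.

**LEMMA 10.** *For $Z$ drawn from $\nu_d$ and any $t\ge1$, the procedure $e(Z)$ asks $O(t\log n)$ queries, except with probability at most $Nm2^{-t}/\delta_d$.*

PROOF. Fix a box $(P,Q)\in\mathcal C$ of dimension $D$ and a set $B\in Bd^-$. Consider the sets $Z\in\mathcal Z_d$ that are enclosed by this box, contain $B$, and satisfy $c(Z,B)\ge t$. We claim that their total weight is at most $2^{-t}(1+\lambda)^d$. We may assume that such a set exists, so $D\le d$.

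Suppose that $\lambda=1$. At most $d-D$ attributes outside $Q\setminus P$ lead from $Z$ to a neighbor in $\mathcal U$. Hence $|B\cap(Q\setminus P)|\ge t-(d-D)$, and at most $2^{d-t}$ members of the box contain $B$.

Suppose that $\lambda<1$. Then $P=\emptyset$ and $|B|\ge t$. The members containing $B$ carry at most a fraction $2^{-t}$ of the weight $(1+\lambda)^D$ of the box. This proves the claim.

For $\lambda=1$, the mirror claim holds for members of $Bd^+$. Sum over the boxes and the border sets, divide by $w(\mathcal Z_d)$, and apply Lemma 5. □

**LEMMA 11.** *Suppose that $\lambda=1$ or $w(\mathcal U)>8|Th|$. Condition on any outcome of cleaning without an alarm. With probability at least $1/4$, the sets found by cleaning and Advance together cover $\mu$-measure at least $1/8$.*

PROOF. We may assume that cleaning has not already achieved this, so Lemma 9 applies. A trial for its value of $d$ succeeds in Step 1 with probability at least $1-\exp(-4/3)>1/2$. The chosen $d$ is then at least as large, and $\mu(\mathcal Z_d)\ge1/2$.

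If $\lambda=1$, there are no blanks. If $\lambda<1$, the interesting sets have $\mu$-measure at most $|Th|/w(\mathcal U)<1/8$, so blanks have $\nu_d$-probability at most $1/4$. By Lemma 6, with probability at least $1/2$ the covered sets have $\nu_d$-measure at least $5/8$. Their $\mu$-measure is then at least $5/16$. □

### 5.4 The Complete Algorithm and Its Complexity

**Algorithm Sample and Advance.** Start with $\mathcal A=\mathcal B=\emptyset$ and $j=1$. Repeat the following *round*. For $\lambda=2^{-\lceil\log n\rceil},\dots,\frac14,\frac12,1$:

1. If $\mathcal U(\mathcal A,\mathcal B)=\emptyset$, output $\mathcal A$ and $\mathcal B$ and stop.
2. Start a phase with parameter $\lambda$. Run Clean and, if $\lambda=1$, its mirror image.
3. As soon as an alarm is raised, increase $j$ by one and return to Step 1 with the same $\lambda$, keeping all sets found.
4. Run Advance.

PROOF OF THEOREM 1. Only border sets are recorded, and the algorithm stops only when they cover every set. The output is therefore correct.

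*The size of $j$.* While $j$ has one value, cleaning calls Cover at most $m+1$ times, since each call without an alarm finds a new set. By Lemma 6, these calls make at most $320m$ draws.

Let $j^*=\lceil\log(32000m^2)\rceil=O(L)$. By Lemma 7, an alarm at $j=j^*$ has probability at most $1/100$. We analyze the run cut off at such an alarm. In this run, $\log N$, $K$, and $H$ are always $O(L^2)$.

*The number of rounds.* Let $\tau=8(|Th|+1)$, so that $\log\tau=O(k+L)$. Let $\mathcal D=\mathcal U(\emptyset,\mathcal B)$. This family is downward closed and shrinks with time. For the smallest $\lambda$, we have

$$w_\lambda(\mathcal D)\le(1+1/n)^n\le\tau.$$

Once $w_\lambda(\mathcal D)\le\tau$, Lemma 4(b) gives $w_{2\lambda}(\mathcal D)\le\tau^2$. Suppose that $2\lambda<1$. By Lem 11, as long as $w_{2\lambda}(\mathcal D)>\tau$, each round multiplies it by at most $7/8$ with conditional probability at least $1/4$. It therefore falls to at most $\tau$ within $O(\log\tau)$ rounds in expectation.

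Applying this to each $\lambda$ in turn, we reach $|\mathcal D|\le\tau^2$. By Lemma 11 for $\lambda=1$, a further $O(\log\tau)$ expected rounds empty $\mathcal U(\mathcal A,\mathcal B)\subseteq\mathcal D$. The expected number of rounds is thus $O((k+L)L)$.

It is also $O(m)$, because each round finds a new set with conditional probability at least $1/4$. A round has $O(L)$ phases, and at most $j^*$ phases are abandoned in total. The expected number of phases is therefore

$$O\big(\min\{mL,\ (k+L)L^2\}\big).\tag{5}$$

*Calls and draws.* By Lemma 7 and (5), the expected number of calls of Cover is $O((k+L)L^4)$. Cleaning makes at most $m+j^*$ calls in total, and Advance makes at most one per phase. By Lemma 6 and (5), the expected total number of draws is $O(mL)$.

*The cost of a draw.* A draw during cleaning costs $O(K\log n)=O(L^3)$ queries.

For Advance, let $\eta=(nm)^{-C}$, with $C$ a sufficiently large constant. By a union bound over the trials, a given phase chooses a $d$ with $\delta_d<\eta2^{-H}$ with probability at most $2(n+1)\eta$. By (5), this never happens, except with probability $1/100$.

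When $\delta_d\ge\eta2^{-H}$, apply Lemma 10 with

$$t=H+\log(Nm/\eta^2)=O(L^2).$$

Each draw then costs $O(L^3)$ queries, except with probability $\eta$. This bound therefore holds for all draws, except with a further probability $1/100$.

*Queries and passes.* By Markov's inequality, the numbers of calls and of draws each exceed 100 times their expectation with probability at most $1/100$. Outside these events, there are $O(mL)\cdot O(L^3)=O(mL^4)$ queries. A call has $O(L)$ batches, each taking $O(L^3)$ passes. This gives $O((k+L)L^8)$ passes.

*Time.* All tables and lists have size $2^{O(L^2)}$. Each emptiness test, and each execution of Step 1 of Advance, takes time $2^{O(L^2)}$. When $\delta_d\ge\eta2^{-H}$, a draw from $\nu_d$ needs $|\mathcal C|/\delta_d=2^{O(L^2)}$ trials in expectation. One more use of Markov's inequality, with error $1/100$, bounds the total time by $2^{O(L^2)}=(nm)^{O(L)}$.

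Finally, exact square roots are unnecessary. Whether $\psi_i(S)=0$ is decided by a Boolean recursion. The $t$-th draw of the run can be made with the correct support and total variation error at most $2^{-t}/100$, using a number of bits of precision polynomial in $t$, $n$, and $L$. This adds at most $1/100$ to the failure probability. All exceptional events together have probability less than $1/10$. □

## 6. APPLYING THE ALGORITHM TO FREQUENT SETS, KEYS, AND MONOTONE FUNCTIONS

For frequent sets, one scan of the relation answers a batch of queries, using one counter per query.

**COROLLARY 12.** *Suppose that the frequent sets of a 0/1 relation have border size $m$ and maximum size $k$. With probability at least $9/10$, all maximal frequent and minimal infrequent sets are found in $O((k+L)L^8)$ scans, with $O(mL^4)$ containment tests per row in total. The remaining computation takes time $(nm)^{O(L)}$, independently of the number of rows.*

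For keys, call a set interesting if it is not a key. Then $Bd^-$ consists of the minimal keys. Theorem 1 finds them by batches of key tests, with $k$ the size of the largest nonkey.

For a monotone Boolean function, call the false points interesting. Then $Bd^-$ gives the terms of the irredundant DNF, and the complements of the members of $Bd^+$ give the clauses of the irredundant CNF.

**COROLLARY 13.** *Let $f$ be a monotone function of $n$ variables, and let $m=|DNF(f)|+|CNF(f)|$ count its terms and clauses. With probability at least $9/10$, both representations are learned exactly using $O(mL^4)$ membership queries, $O(nL^8)$ adaptive rounds, and time $(nm)^{O(L)}$.*

## 7. RELATED WORK

Identification of a monotone function with $O(nm)$ queries goes back to Gainanov [1984]. Bioch and Ibaraki [1995] related its running time to dualization. Gunopulos et al. [2003] obtained the bound $|Bd^-|+n|Bd^+|$, and Ehlers [2015] gives a similar bound for products of chains. Kurz [2014] studies the ratio of queries to border size as a competitive ratio. These works treat queries sequentially. We know of no published algorithm that combines a nearly linear number of queries with a number of passes polynomial in $n$.

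Sequential algorithms can be asymptotically faster than ours by using the duality test of Elbassioni et al. [2026]. Karp et al. [1988] study the parallel search for a single maximal set. Toivonen [1996] reduces passes by sampling rows, which is outside the query model. Gunopulos et al. [2003] suggest running randomized searches together in one pass, without an analysis.

Several of our tools have earlier sources:

- Binary search for a necessary attribute is standard in learning and certification [Blum et al. 1995; Gupta and Manoj 2022].
- Cover follows the sampling principle of Clarkson [1995].
- For the full subset lattice, Theorem 3 reduces to the union bound behind the short-term lemma of Fredman and Khachiyan [1996]. The use of $\pi_Z$ for general convex families resembles randomized clustering [Călinescu et al. 2004].
- Lemma 8 is a container argument in the tradition of Kleitman and Winston [1982]. Its recursion is related to decision tree rank [Ehrenfeucht and Haussler 1989], and to the bound on maximal independent sets in graphs without large induced matchings [Balas and Yu 1989].

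## 8. DISCUSSION

Up to polylogarithmic factors, one quasi-polynomial algorithm matches both the passes of the level-wise algorithm and the lower bound on queries.

The result is asymptotic. Its constants are large, its tables need quasi-polynomial memory, and its logarithms are in $nm$. When $m$ is exponential in a sufficiently large power of $n$, the factor $L^4$ exceeds $n$, and Dualize and Advance has the better query bound.

We leave three questions open: whether the algorithm can be made deterministic, how far the powers of $L$ can be reduced, and whether the result extends to languages that are not representable as sets.
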